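# Provable Limits on Rounding Scoring Systems with Three or Four Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system bins each variable, gives points to each bin, and compares the total with a cut-off. Integer points are often obtained by learning real ones and rounding them. We ask how large the integers must be, in the worst case, when a real-valued system with $k$ bins per variable makes no error.

With two variables, points of size $k$ lose nothing. We show that with three variables, for every fixed accuracy above $1/2$, some data sets force points with $k^{\Omega(1)}$ digits, while $O(k)$ digits always suffice. The lower bound holds whatever bins and whatever algorithm produce the integer system. With four variables we give an explicit data set on which $k^{\gamma+o(1)}$ digits are necessary and sufficient for accuracy $(1+\gamma)/2$, for every fixed $\gamma\in(0,1]$.

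## 1 Introduction

Scoring systems let a person classify by adding a few small integers read from a table. The DiaRem score [17], for example, predicts remission of diabetes from four variables, and no entry of its table exceeds 10.

Sokolovska, Chevaleyre and Zucker [15] learn the bins and the points together. Their Fully Corrective Binning (FCB) algorithm returns real weights, and their guarantee concerns this real-valued model. To obtain integers, they propose either rounding after training or solving an integer program. This leaves open how much of the accuracy can be guaranteed to survive.

Binning gives the question an unusual form. The encoded data can have many columns, but a row has only $p$ non-zero entries, one per variable, and $p$ may be as small as three or four. One might hope that such short sums never need long integers, at least if some errors are tolerated.

We show that this hope is justified for two variables and fails for three, even if we only ask for an accuracy of 51% on perfectly separable data. Table 1 summarises the bounds. They concern the existence of an integer system, so they apply equally to rounding, rebinning and integer programming.

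| Variables | Digits necessary | Digits sufficient |
|---|---|---|
| 2 | $\gamma\log_2 k-O(1)$ | $\log_2k+O(1)$ |
| 3 | $k^{c\gamma^{18}}$ | $O(k)$ |
| any fixed $p\ge4$ | $k^{\gamma-o(1)}$ | $O(k)$ |

*Table 1: Worst-case number of binary digits of the largest point needed for accuracy $(1+\gamma)/2$, on data separated by a real-valued system with $k$ bins per variable. Here $\gamma\in(0,1]$ is fixed, $k\to\infty$, and $c>0$ is absolute. Our contribution is the lower bounds in the last two rows.*

Section 2 reviews earlier work. Section 3 gives the constructions and their analysis, and Section 4 applies them to FCB. Open questions follow, and the more routine bounds are proved in the Appendix.

## 2 Related Work

Integer scores are usually learned by rounding [2, 10] or by integer programming [18, 3]. The resolution bounds of [18, 3] show that sufficiently large integers match a real-valued model, with a range that depends on the data. We bound from below the range that any method needs.

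For halfspaces on $N$ bits, exact representation needs weights $N^{\Theta(N)}$ in the worst case [12, 9]. Much smaller weights suffice for approximation under the uniform distribution [14]. Under a worst-case distribution, weights $2^{\Omega(N)}$ can be needed for error $1/(N+2)$ [5, Proposition 44]. Lower bounds for dense Boolean inputs say little about our problem. Packing $N$ bits into $p$ variables takes $k=2^{N/p}$ bins each, so for fixed $p$ this route can never force more than $O(\log k\log\log k)$ digits.

The closest work is that of Long and Servedio [11] on halfspaces over sparse Boolean vectors, which include interval encodings. They show that exact representation needs exponential weights even at constant sparsity, whereas small weights suffice for approximation under the uniform distribution. We are not aware of an earlier bound that forces polynomially many digits at constant sparsity for every constant advantage over guessing. A different gap between two and three non-zero entries, concerning efficient learning, appears in [4].

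Several of our tools are borrowed. Multiscale comparisons that defeat coarse rankings come from work on acyclic subgraphs [1, 8] and on graphs with robust long paths [6]. The two lower bounds in the Appendix are variations on those ideas. We also use the Stein–Weiss identity [16], randomly shifted dyadic grids (see, e.g., [13]), and the device of hiding one relevant question among independent copies, familiar from two-prover protocols [7].

## 3 Rounding Scoring Systems

### 3.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{h\in[n]}1/h$, and we set $\operatorname{sgn}(0)=1$. In this section, constants in $O(\cdot)$ are absolute. A *data set* is the empirical distribution of a finite list of rows $(X,Y)\in\mathbb R^p\times\{-1,1\}$, with repetitions allowed.

**Definition 1.** (Scoring system). A scoring system consists of step functions $s_1,\dots,s_p$ and a cut-off $\tau$. Its *advantage* on a data set is
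$$\operatorname{adv}=\mathbb E\Big[Y\operatorname{sgn}\Big(\sum_{v=1}^p s_v(X_v)-\tau\Big)\Big],$$
so its accuracy is $(1+\operatorname{adv})/2$. It has *size* $W$ if every $s_v$ takes integer values in $[-W,W]$.

For a system of integer size $W$ we may assume that $\tau$ is an integer in $[-pW,pW+1]$.

In our examples each variable ranges over a finite set of at most $k$ values. This set can be placed on the real line in any order, with one bin per value. The lower bounds treat the $s_v$ as arbitrary functions, so they cover every choice of bins.

### 3.2 Problem Statement

**Definition 2.** (Required size). A data set is *$(p,k)$-separable* if it has $p$ variables and some real-valued system with at most $k$ bins per variable classifies it without error. Let $W_p(k,\gamma)$ be the least integer $W\ge1$ such that every $(p,k)$-separable data set admits a system of size $W$, with any bins, whose advantage is at least $\gamma$.

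Adding constant variables shows that $W_p$ is non-decreasing in $p$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $\gamma\in(0,1]$ and all $k\ge k_0(\gamma)$:*

*(a) $ck^\gamma\le W_2(k,\gamma)\le k$;*

*(b) $\ln W_3(k,\gamma)\ge k^{c\gamma^{18}}$, and also $\ln W_3(k,\gamma)\ge ck^{12\gamma-11}$ if $\gamma>11/12$;*

*(c) $\ln W_4(k,\gamma)\ge k^{\gamma-C(\ln k)^{-1/6}}$;*

*(d) $\ln W_p(k,\gamma)\le \frac{pk}{2}\ln(p+1)$ for every $p$.*

The idea is as follows. For two variables, the advantage on a suitable data set is at most about $\ln W/\ln k$, because a variable can be compared with only $2W+1$ thresholds. With more variables, we hide a random sign in the difference of two of them. Any partial score then carries this sign in a very spread-out form. Comparing a number with such a partial score amounts to testing whether the number lies in a few dyadic intervals. An integer of size $W$ lies in only $O(\ln W)$ relevant dyadic intervals, so $\ln W$ is replaced by $\ln\ln W$.

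### 3.3 Relation to the Hilbert Transform

For $n\ge3$, a *harmonic pair* in $[n]$ is a random pair $(i,j)$, $i\ne j$, with probability
$$\frac{1}{2n(H_n-1)\,|i-j|}.$$
A *harmonic step* in $[M]$ takes the value $h$ with probability $1/(hH_M)$. A finite indexed family of sets has *overlap* $D\ge1$ if each point lies in at most $D$ of its members.

**Lemma 4.** *Let $S$ consist of $n$ consecutive integers, and let $\mathcal F$ be a family of subsets of $S$ with overlap $D$. Then*
$$\frac1n\sum_{i\in S}\ \max_{B\in\mathcal F}\Big|\sum_{j\in B\setminus\{i\}}\frac1{i-j}\Big|\le\ln D+15.\tag{3.1}$$
*Consequently, if $S=[n]$, $(i,j)$ is a harmonic pair, and $\sum_B|c_B(i)|\le\kappa$ for every $i$, then*
$$\Big|\mathbb E\Big[\operatorname{sgn}(i-j)\sum_{B\in\mathcal F}c_B(i)\mathbf 1_B(j)\Big]\Big|\le\kappa\,\frac{\ln D+15}{2(\ln n-1)}.\tag{3.2}$$

*Proof.* The Stein–Weiss identity [16] states that, for $E\subset\mathbb R$ of finite measure and $t>0$,
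$$\Big|\Big\{x:\ \Big|\mathrm{p.v.}\!\int_E\frac{dy}{x-y}\Big|>t\Big\}\Big|=\frac{2|E|}{\sinh t}.$$
Take $E=\bigcup_{j\in B}(j-\frac12,j+\frac12)$, and let $|x-i|\le\frac14$. The interval around $i$, if present, contributes at most $\ln3$ to the integral in absolute value. The interval around $j\neq i$ contributes $1/(i-j)$, up to an error of $3/(i-j)^2$. The integral thus differs from the inner sum in (3.1) by at most $\ln3+\pi^2<11$.

For $t\ge1$, that sum therefore exceeds $t+11$ in absolute value for at most $4|B|/\sinh t\le10|B|e^{-t}$ indices $i$. Since $\sum_B|B|\le Dn$, the maximum exceeds $t+11$ for at most a fraction $10De^{-t}$ of the indices. Its mean is at most $11+\ln(10D)+1$, which proves (3.1). Inequality (3.2) follows because $\operatorname{sgn}(i-j)/|i-j|=1/(i-j)$. □

For a finitely supported signed measure $\sigma$ on $\mathbb Z$, put
$$G_\sigma(z)=\int\operatorname{sgn}(x-z)\,d\sigma(x).$$
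Given a uniform random sign $\xi$, the *signed law* of a random variable $U$ is $\sigma_U(A)=\mathbb E[\xi\mathbf 1_A(U)]$. Its total variation is at most 1.

**Lemma 5.** *If bounded integer random variables $U$ and $V$ are conditionally independent given $\xi$, then*
$$\mathbb E[\xi\operatorname{sgn}(U+V)]=\mathbb E\,G_{\sigma_U}(-V)+\mathbb E\,G_{\sigma_V}(-U).$$

*Proof.* Let $\mu,\nu$ be the laws of $U,V$. Given $\xi$, their joint law is $(\mu+\xi\sigma_U)\otimes(\nu+\xi\sigma_V)$. Multiplying by $\xi$ and averaging leaves $\sigma_U\otimes\nu+\mu\otimes\sigma_V$. □

A *tent* is a function $\Lambda_{x,w}(z)=\max(0,1-|z-x|/w)$, with $x\in\mathbb R$ and $w>0$. We measure how spread out $\sigma$ is by
$$\phi(\sigma)=\sup_{x,w}\Big|\int\Lambda_{x,w}\,d\sigma\Big|.$$
This quantity is invariant under translations of $\sigma$.

For an integer size $W\ge1$, we write throughout
$$R=7W,\qquad L=\lceil\log_2(28W)\rceil.$$
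A *random grid* is built as follows. Choose an integer $\rho$ uniformly with $-R-2^{L-1}<\rho\le-R$. The *root* is the interval $(\rho-\frac12,\rho-\frac12+2^L)$, which contains $[-R,R]$. Bisect it repeatedly down to length 1, and call the root and all the resulting intervals *cells*. Each integer lies in at most $L+1$ cells. For $l<L$, the endpoints of cells of length $2^l$ lie in the lattice $\rho-\frac12+2^l\mathbb Z$, and $\rho$ is uniform modulo $2^l$.

**Lemma 6.** (From thresholds to cells). *Let $\sigma$ be a signed measure on the integers of $[-R,R]$ with total variation at most 1, and let $\delta=\phi(\sigma)^{1/5}$. To each grid one can assign a combination of cells $\widetilde G_\sigma=\sum_Ic_I\mathbf 1_I$ such that*
$$\sum_I|c_I|\le1+8\delta,\qquad \mathbb E_{\rm grid}\max_{z\in\mathbb Z,\,|z|\le R}|G_\sigma(z)-\widetilde G_\sigma(z)|\le5\delta.$$

*Proof.* If $\delta=0$ then $\sigma=0$. In this case, and when $\delta>1/2$, take $\widetilde G_\sigma=0$. Otherwise let $Q=\lceil\delta^{-3}\rceil$.

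*Most grids avoid the mass.* Call an endpoint $b$ of a non-root cell $I$ *bad* if, with $w=|I|/Q$, both $(b-w,b)$ and $(b,b+w)$ have $|\sigma|$-mass above $\delta^2$. For each positive multiple of $\delta^2$ that the distribution function of $|\sigma|$ reaches, mark the first integer where it does so. There are at most $\delta^{-2}$ marks, and every interval of mass above $\delta^2$ contains one.

A bad endpoint of a cell of length $2^l$ therefore lies between consecutive marks $q<q'$ with $2^l>Q(q'-q)/2$. For given $q,q'$, let $l_0$ be the least level satisfying this inequality. Then $l_0\le l<L$, and the lattice of level $l_0$ meets $(q,q')$. This has probability at most $(q'-q)2^{-l_0}<2/Q$. Hence a bad endpoint exists with probability at most $2\delta^{-2}/Q\le2\delta$. On that event take $\widetilde G_\sigma=0$, with error at most 1.

*On the other grids, all non-root cells have small signed mass.* Let $I=(b,b+Qw)$ be such a cell. The sum $\sum_{r=1}^{Q-1}\Lambda_{b+rw,w}$ equals $\mathbf 1_I$ except on two ramps of width $w$ just inside $I$. Adding the tent with $r=0$ or $r=Q$ moves the corresponding ramp just outside $I$. Neither endpoint is bad, so we can place each ramp where the mass is at most $\delta^2$. Thus
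$$|\sigma(I)|\le(Q+1)\delta^5+2\delta^2\le4\delta^2.\tag{3.3}$$

*The approximation.* For a non-root cell $I$ with sibling $I'$, put $c_I=\sigma(I')$ if $I'$ lies to the right of $I$, and $c_I=-\sigma(I')$ otherwise. If $I_0\subset\dots\subset I_L$ are the cells containing the integer $z$, then
$$G_\sigma(z)=\sigma(I_0)+\sum_{l<L}c_{I_l}.$$
Call a cell *heavy* if $|\sigma|(I)>\delta$, and *light* otherwise. Let $\widetilde G_\sigma$ be the sum of $c_I\mathbf 1_I$ over the heavy non-root cells.

If $I_0$ is heavy, the error at $z$ is $|\sigma(I_0)|\le4\delta^2$. Otherwise let $I_m$ be the largest light cell containing $z$. The omitted terms $\sigma(I_0),c_{I_0},\dots,c_{I_{m-1}}$ come from disjoint subsets of $I_m$, so their absolute values sum to at most $\delta$. The only other omitted term is $c_{I_m}$, when $m<L$, and (3.3) bounds it. The error is at most $\delta+4\delta^2\le3\delta$. Including the grids with a bad endpoint, the expected maximal error is at most $5\delta$.

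It remains to bound the coefficients. The light siblings of heavy cells are maximal light cells, hence disjoint, so they contribute at most 1. There are fewer than $1/\delta$ minimal heavy cells, hence fewer than $1/\delta$ pairs of heavy siblings. By (3.3) these contribute at most $8\delta$. □

### 3.4 Systems with Four Variables

For large $k$, let $M=\lceil\exp((\ln k)^{5/6})\rceil$ and $n=\lfloor k/(3M)\rfloor$. Draw independently a harmonic pair $(i,j)$ in $[n]$, uniform positions $a,b\in[M]$, harmonic steps $h,h'\in[M]$, and a uniform sign $\xi$. The data set $\mathcal D_4$ is the law of
$$X_1=(i,a+\xi h),\quad X_2=(i,a),\quad X_3=(j,b-\xi h'),\quad X_4=(j,b),\qquad Y=\xi\operatorname{sgn}(i-j).$$
All probabilities are rational, and each variable takes at most $3Mn\le k$ values. The points
$$s_1(l,x)=s_3(l,x)=x(2M)^l,\qquad s_2(l,x)=s_4(l,x)=-x(2M)^l\tag{3.4}$$
add up to $\xi\,(h(2M)^i-h'(2M)^j)$, whose sign is $Y$. So $\mathcal D_4$ is $(4,k)$-separable.

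**Proposition 7.** *For large $k$ and every integer $3\le W\le e^k$, the largest advantage on $\mathcal D_4$ of a system of size $W$ is*
$$\frac{\ln\ln W}{\ln k}\pm O\big((\ln k)^{-1/6}\big).$$

*Proof. Upper bound.* Take any system of size $W$, and put
$$U=s_1(X_1)+s_2(X_2)-\tau,\qquad V=s_3(X_3)+s_4(X_4).$$
Both are integers in $[-R,R]$, and they are independent given $(i,j,\xi)$. Given $(i,j)$, the signed law $\sigma_i$ of $U$ depends only on $i$, and the signed law $\sigma'_j$ of $V$ depends only on $j$. Lemma 5 gives
$$\operatorname{adv}=\mathbb E[\operatorname{sgn}(i-j)G_{\sigma_i}(-V)]+\mathbb E[\operatorname{sgn}(i-j)G_{\sigma'_j}(-U)].\tag{3.5}$$

We first bound $\phi(\sigma_i)$. For a character $\chi$ of $\mathbb R$,
$$\int\chi\,d\sigma_i=\frac1{2MH_M}\sum_{a=1}^M\chi\big(s_2(i,a)-\tau\big)\sum_{0<|t|\le M}\frac{\chi(s_1(i,a+t))}{t}.$$
The inner sum is a convolution applied to $3M$ numbers of modulus 1. The partial sums of $\sum_{t\ge1}\sin(t\theta)/t$ are uniformly bounded, so this convolution has norm $O(1)$ on $\ell^2(\mathbb Z)$. By Cauchy–Schwarz, $|\int\chi\,d\sigma_i|=O(1/H_M)$.

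The tent $\Lambda_{0,w}$ is an average of characters, since it is the Fourier transform of a Fejér probability density. Translating it multiplies each character by a number of modulus 1. Hence $\phi(\sigma_i)=O(1/\ln M)$, and likewise for $\sigma'_j$. Lemma 6 applies to all these measures with a common bound $\delta=O((\ln k)^{-1/6})$.

Draw one random grid. In the first term of (3.5), replace $G_{\sigma_i}$ by $\widetilde G_{\sigma_i}$, at a cost of at most $5\delta$. Now fix the grid and $(b,h',\xi)$, so that $V$ is a function of $j$ alone. The sets $B_I=\{j:-V\in I\}$ have overlap $L+1$, and the coefficients of $\widetilde G_{\sigma_i}$ depend only on $i$. So (3.2) applies. The second term is symmetric, and we obtain
$$\operatorname{adv}\le(1+8\delta)\frac{\ln(L+1)+15}{\ln n-1}+10\delta.$$
This is the claimed bound, because $\ln(L+1)=\ln\ln W+O(1)$, $\ln\ln W\le\ln k$ and $\ln n=\ln k-O((\ln k)^{5/6})$.

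*Lower bound.* Let $m=\lfloor\ln W/\ln(2M)\rfloor$. If $m=0$, then $\ln\ln W=O(\ln\ln k)$, and a constant prediction, with advantage 0, suffices.

Otherwise let $g=\lceil n/m\rceil$, and replace the exponent $l$ in (3.4) by $\lfloor(l-1)/g\rfloor$. The points are now at most $(2M)^m\le W$ in absolute value. Pairs $(i,j)$ with different exponents are classified correctly. Pairs with equal exponents contribute zero to the advantage, since exchanging $i$ and $j$ flips $Y$ and preserves the score. These pairs have probability at most $H_g/(H_n-1)$. The advantage is therefore at least $\min(1,\ln m/\ln n)-O(1/\ln n)$. Finally, $\ln m\ge\ln\ln W-O(\ln\ln k)$. □

Theorem 3(c) follows by applying Proposition 7 with $\max(W,3)$ in place of $W$. If $W>e^k$ there is nothing to prove.

### 3.5 Systems with Three Variables

It is tempting to merge $X_2$ and $X_4$ into one variable. But that variable would reveal $\operatorname{sgn}(i-j)$, and a system could exploit this. We therefore use $d$ independent copies and hide from the merged variable which copy determines the label.

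Let $d\ge2$ and $n\ge3$. For each $u\in[d]$, draw independently a harmonic pair $(i_u,j_u)$ in $[n]$ and uniform positions $a_u,b_u\in[n]$. Write
$$\alpha=(\mathbf i,\mathbf a),\qquad\beta=(\mathbf j,\mathbf b),\qquad\varepsilon_u=\operatorname{sgn}(i_u-j_u).$$
A *move* consists of a uniform $u\in[d]$ and a triple $\omega=(\xi,h,h')$, where $\xi$ is a uniform sign and $h,h'$ are harmonic steps in $[n]$. These choices are independent of each other and of $(\alpha,\beta)$. With $\mathbf e_u$ the $u$-th unit vector, the data set $\mathcal D_3$ is the law of
$$X_1=(\mathbf i,\mathbf a+\xi h\mathbf e_u),\quad X_2=(\mathbf j,\mathbf b-\xi h'\mathbf e_u),\quad X_3=(\alpha,\beta),\qquad Y=\xi\varepsilon_u.$$

Each variable takes at most $n^{4d}$ values. Put $\psi(\mathbf l,\mathbf x)=\sum_ux_u(2n)^{l_u}$. The points $s_1=s_2=\psi$ and $s_3=-\psi(\alpha)-\psi(\beta)$ add up to $\xi\,(h(2n)^{i_u}-h'(2n)^{j_u})$, whose sign is $Y$. So $\mathcal D_3$ is $(3,n^{4d})$-separable.

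**Proposition 8.** *There is an absolute constant $C_0\ge1$ such that, for every integer $W\ge n$, every system of size $W$ satisfies on $\mathcal D_3$*
$$\operatorname{adv}^3\le C_0\Big(\frac1d+\lambda^{1/5}\Big),\qquad\text{where }\lambda=\frac{\ln L}{\ln n}.$$
*This remains true if $s_3$ is allowed arbitrary real values.*

*Proof.* We may assume $\lambda\le1$.

*Step 1: removing the third variable.* Fix $(\alpha,\beta)$, and let $T=s_1(X_1)+s_2(X_2)$, a function of the move. Since $Y$ has conditional mean zero,
$$A(t):=\mathbb E_{\rm move}[Y\operatorname{sgn}(T-t)]=2\,\mathbb E_{\rm move}[Y\mathbf 1\{T\ge t\}].$$
The conditional advantage is $A(t_0)$, where $t_0=\tau-s_3(\alpha,\beta)$. Let $\eta=|A(t_0)|$, and suppose $\eta>0$. Then $\mathbb P(T\ge t_0)\ge\eta/2$.

List the atoms of $T$ in $[t_0,\infty)$ in increasing order, and stop as soon as their total probability reaches $\eta/4$. Each listed atom $t$ satisfies
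$$|A(t)-A(t_0)|\le2\,\mathbb P(t_0\le T<t)\le\eta/2.$$
So if $T'$ is the value of $T$ at a second, independent move, then $\mathbb E\,A(T')^2\ge\eta^3/16$. Averaging over $(\alpha,\beta)$ and using Jensen's inequality gives
$$\operatorname{adv}^3\le16\,\mathbb E\,A(T')^2.\tag{3.6}$$

*Step 2: separating the two sides.* Fix the second move, and let $X_1',X_2'$ be the values that it produces. Put
$$U=s_1(X_1)-s_1(X_1'),\qquad V=s_2(X_2)-s_2(X_2').$$
Both lie in $[-R,R]$, and $T-T'=U+V$. Moreover, $U$ is a function of $(\alpha,u,\xi,h)$, and $V$ is a function of $(\beta,u,\xi,h')$.

Let $\sigma_{\alpha,u}$ be the signed law of $U$ given $(\alpha,u)$, and write $G_{\alpha,u}=G_{\sigma_{\alpha,u}}$. Lemma 5, applied given $(\alpha,\beta,u)$, yields $A(T')=\mathbb E_\omega[A_1+A_2]$. Here
$$A_1=\frac1d\sum_{u=1}^d\varepsilon_uG_{\alpha,u}(z_u),\qquad z_u=-V(\beta,u,\omega),$$
and $A_2$ is the same expression with the two sides exchanged. We have $A(T')^2\le2\,\mathbb E_\omega[A_1^2+A_2^2]$. By (3.6) and symmetry, it suffices to prove, for each fixed $\omega$, that
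$$\mathbb E_{\alpha,\beta}A_1^2\le1/d+O(\lambda^{1/5}).\tag{3.7}$$

*Step 3: the signed laws are spread out.* We claim that
$$\mathbb E_\alpha\,\phi(\sigma_{\alpha,u})=O(\lambda).\tag{3.8}$$
Fix all of $\alpha$ except $a=a_u$. For $x\in S=\{1-n,\dots,2n\}$, let $f(x)$ be the value of $s_1$ when the $u$-th position is $x$. Then $\sigma_{\alpha,u}$ is a translate of the measure
$$\sigma^a(J)=\frac1{2H_n}\sum_{0<|x-a|\le n}\frac{\mathbf 1_J(f(x))}{x-a},$$
so the two have the same value of $\phi$.

Call $[t2^l,t'2^l)$ a *run* if $l\ge0$ and $t<t'\le t+L$ are integers. Given a tent of half-width $w$, take the least $l\ge0$ with $2w\le(L-1)2^l$. On each block $[t2^l,(t+1)2^l)$, replace the tent by its value at the left end. This changes nothing on the integers if $l=0$. Otherwise it changes each value by at most $2^l/w<4/(L-1)$. The new function takes values in $[0,1]$, and its non-empty superlevel sets at positive heights are runs. Therefore
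$$\phi(\sigma^a)\le\max_{J\text{ a run}}|\sigma^a(J)|+\frac4{L-1}.$$

Only the intersection of a run with $[-W,W]$ matters, so we may restrict to $l\le L$. The sets $f^{-1}(J)\subset S$ then have overlap $D=(L+1)L^2$. Extending the sum in $\sigma^a(J)$ to all $x\in S\setminus\{a\}$ adds $n-1$ terms, each smaller than $1/n$ in absolute value. Since $a$ is uniform on a third of $S$, inequality (3.1) gives
$$\mathbb E_a\max_J|\sigma^a(J)|\le\frac{3(\ln D+15)+1}{2H_n}=O(\lambda).$$
Finally, $W\ge n$ implies $L\ge\ln n$, so $4/(L-1)=O(\lambda)$. This proves (3.8).

*Step 4: different copies are almost uncorrelated.* The diagonal terms of $A_1^2$ contribute at most $1/d$. For $u\ne u'$, consider
$$\mathbb E\big[\varepsilon_u\varepsilon_{u'}\,G_{\alpha,u}(z_u)\,G_{\alpha,u'}(z_{u'})\big].\tag{3.9}$$
Draw one random grid, and replace both functions by their approximations from Lemma 6. We have $|G|\le1$, and the absolute values of the coefficients of each approximation sum to at most 9. By (3.8) and Jensen's inequality, the replacement changes (3.9) by $O(\lambda^{1/5})$.

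Now condition on the grid, on $\mathbf a$ and $\mathbf b$, and on all pairs except $(i_u,j_u)$. Then $\varepsilon_{u'}$ is constant, $\alpha$ is a function of $i_u$, and both $z_u$ and $z_{u'}$ are functions of $j_u$. The product of the approximations has the form
$$\sum_{I,J}c_I(i_u)\,c'_J(i_u)\,\mathbf 1_{B_{I,J}}(j_u),\qquad B_{I,J}=\{j_u:z_u\in I,\ z_{u'}\in J\}.$$
These sets have overlap $(L+1)^2$. Inequality (3.2), with $\kappa=81$, bounds the conditional expectation by $O(\lambda)$. So (3.9) is $O(\lambda^{1/5})$, which proves (3.7). □

To obtain the first bound of Theorem 3(b), take $d=\lceil2C_0\gamma^{-3}\rceil$ and $n=\lfloor k^{1/(4d)}\rfloor$. Suppose that a system of size $W$ has advantage at least $\gamma$. Proposition 8, applied with $W'=\max(W,n)$, gives
$$\lceil\log_2(28W')\rceil\ge n^{(\gamma^3/(2C_0))^5}.$$
For large $k$ this rules out $W'=n$. Hence $W'=W$, and $\ln W\ge k^{c\gamma^{18}}$.

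## 4 Consequences for Fully Corrective Binning

**Corollary 9.** *On $\mathcal D_4$, FCB with the squared hinge loss and no merge steps reaches accuracy 1 within $4(k-1)$ splits. Every integer system whose points have $k^{o(1)}$ digits has accuracy at most $1/2+o(1)$.*

*Proof.* After each refit, the derivative of the risk along every existing bin is zero. Suppose it is also zero along both halves of every candidate split. Then it is zero along the indicator of every observed value, and by convexity the model is globally optimal. Its risk is zero, because the data are separable with a positive margin.

Otherwise the chosen split separates two observed values that shared a bin. This can happen at most $k-1$ times per variable. The second statement follows from Proposition 7. □

Thus a perfect real-valued output of FCB can lose essentially all its advantage under any conversion to integers of polynomial size.

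The examples survive two natural restrictions. First, ordering the values of each variable by their separating points makes the real-valued system monotone in every variable. Second, few rows are needed. Scoring systems on $p$ variables with $k$ values each have VC dimension at most $pk+1$. By uniform convergence, some sample of $O(pk/\epsilon^2)$ rows preserves the advantage of every system to within $\epsilon$.

## 5 Conclusions

For any fixed accuracy above $1/2$ on separable data, the worst-case number of digits is $\Theta(\log k)$ with two variables and $k^{\Theta(1)}$ with any fixed number of variables from three on. A guarantee of small integer points must therefore use more than a small number of variables, for example a margin, a regular distribution or few bins. Our bounds are asymptotic and use constructed data. They do not contradict the good behaviour of rounding reported on clinical data in [15].

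Two questions remain. The exponent $c\gamma^{18}$ is not optimised, and three variables may already force $k^{\gamma-o(1)}$ digits. The exponent $\gamma$ is exact for $\mathcal D_4$, but we do not know whether other data sets force $k^{1-o(1)}$ digits for every fixed $\gamma$.

## Appendix

**Theorem 3(a).** Given a separating system with two variables, let $r(t)$ count the bins $J$ of the second variable with $\tau-s_2(J)\le t$. Then $s_1+s_2\ge\tau$ if and only if $r(s_1)-r(\tau-s_2)\ge0$. This is a system of size $k$.

For the lower bound, let $(X_1,X_2)=(i,j)$ be a harmonic pair in $[k]$, with $Y=\operatorname{sgn}(i-j)$. Then
$$\operatorname{adv}=2\,\mathbb E\big[\operatorname{sgn}(i-j)\,\mathbf 1\{s_2(j)\ge\tau-s_1(i)\}\big].$$
At most $2W+1$ sets of indices $j$ occur here. So (3.2) gives $\gamma(\ln k-1)\le\ln(2W+1)+15$.

**Theorem 3(b), second bound.** Let $n=\lfloor k/2\rfloor$. Draw independently a harmonic pair $(i,j)$ in $[n]$, a uniform $v\in[3]$, and uniform signs $Y,\xi$. Set $X_v=(\max(i,j),Y)$, and set the other two variables to $(\min(i,j),\xi)$. The points $(l,\zeta)\mapsto\zeta3^l$ separate these data.

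Each unordered pair produces 12 equally likely rows. If a system of size $W$ has advantage at least $\gamma$, the pairs on which it makes some error have probability at most $6(1-\gamma)$. Put $\Delta(l)=\sum_v(s_v(l,1)-s_v(l,-1))$. For a pair $i>j$ without errors, compare the row $(v,Y=1,\xi)$ with the row $(v,Y=-1,-\xi)$, and sum over $v$. Doing so for both values of $\xi$ gives $\Delta(i)>2|\Delta(j)|$.

Let $\ell(l)\in\{0,\dots,L\}$ be the number of binary digits of $|\Delta(l)|$, with $\ell(l)=0$ when $\Delta(l)=0$. Then $\ell(i)>\ell(j)$ for every pair $i>j$ without errors, so
$$\mathbb E\big[\operatorname{sgn}(i-j)\,\mathbf 1\{\ell(j)<\ell(i)\}\big]\ge\tfrac12\big(1-12(1-\gamma)\big).$$
By (3.2), $(12\gamma-11)(\ln n-1)\le\ln(L+1)+15$, which gives the claim.

**Theorem 3(d).** This is the classical determinant argument [12, 11]. Keep the bins of a separating system, absorb $\tau$ into $s_1$, and rescale. The weights, of which there are at most $pk$, then give a score of at least $0$ on positive rows and at most $-1$ on negative rows.

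A minimal face of this polyhedron contains a point that solves a non-singular square subsystem, with all other weights zero. Multiply this point by the absolute value of the determinant. By Cramer's rule we obtain a feasible integer point. Each non-zero entry is, up to sign, a determinant of order at most $pk$ whose rows have at most $p+1$ non-zero entries, all $\pm1$. Hadamard's inequality bounds it by $(p+1)^{pk/2}$.
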